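\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\poly}{\mathrm{poly}}

\title{The optimal convergence rate for Gaussian variational Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-Monte Carlo sampling and quasi-Newton steps have both been proposed to speed up variational Bayes. We find how much these or any other devices can gain when a Gaussian with unrestricted covariance is fitted to a log-concave posterior in $d$ dimensions. After $n$ evaluations of the log density, its gradient and a Hessian-vector product, the best possible worst case optimality gap is $dB\,n^{-1-4/d}$, up to logarithmic factors. Here $B$ bounds an affine invariant measure of steepness that never exceeds the condition number and can be far smaller. The result holds for $d\le B\le d^{O(1)}$ and every $n$ above a polynomial threshold. Thus no sampling scheme improves on the Monte Carlo rate by more than logarithmic factors until $n$ is exponential in $d$. Secant information does help. It removes a factor $d$ from the earlier bounds, and at a given steepness the condition number enters only through its logarithm.
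\end{abstract}

\section{Introduction}

Gaussian variational Bayes (VB) approximates a posterior density proportional to $e^{-f}$ on $\real^d$ by the distribution $q_\theta=\mathcal N(m,WW\tran)$ that solves
\begin{equation}\label{eq:F}
\min_{\theta=(m,W)}F(\theta)\quad\text{where}\quad F(\theta)=\e f(m+Wz)-\log\det W .
\end{equation}
Here $z\sim\mathcal N(0,I)$ and $W$ is lower triangular with positive diagonal. If $F^*$ is the minimum, then the optimality gap $F(\theta)-F^*$ is the amount of evidence lower bound (ELBO) lost by stopping at $\theta$.

The usual solver is stochastic gradient descent (SGD) with Monte Carlo (MC) samples. For smooth strongly convex $f$, its error after $n$ evaluations is of order $1/n$. One weakness of this guarantee is its constant, which grows with $d$ and with the condition number $\kappa$. That suggests second order methods. Another is the rate $1/n$ itself. That suggests randomized quasi-Monte Carlo (RQMC), whose variance is close to $n^{-3}$ for a fixed smooth integrand (Owen, 1997).

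Liu and Owen (2021) combined the two remedies. They bound the optimality gap of stochastic L-BFGS by a geometrically decaying term plus a multiple of the sampling variance. The multiplier depends on the conditioning, and the advantage of RQMC is asymptotic and specific to the integrand. Their work leaves open how much either remedy can deliver over a class of posteriors.

We answer that question by finding the minimax rate. For convex $f$ of steepness at most $B$, defined in Section~\ref{sec:steep}, the smallest gap that $n$ queries can guarantee is
\begin{equation}\label{eq:rate}
\frac{dB}{n^{1+4/d}}
\end{equation}
up to logarithmic factors. This holds when $d\le B\le d^{O(1)}$ and $n$ exceeds a polynomial threshold. The factor $n^{-4/d}$ is the entire worst case benefit of better sampling, and it stays above $e^{-4}$ until $n=e^d$. The factor $dB$ is what remains of the conditioning after the best use of second order information. The lower bound covers all adaptive randomized algorithms, even those given a full Hessian at every query. The upper bound uses one Hessian-vector product per query.

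The closest upper bounds are those of Diao et al.\ (2023) and Kim et al.\ (2026). In Kim et al.\ the leading term is of order $d\kappa/\varepsilon$ iterations for a scaled squared Wasserstein error $\varepsilon$. Each iteration uses a full Hessian, so the cost is of order $d^2\kappa/\varepsilon$ products. The optimality gap dominates that error. At high accuracy we need only $d(d+\kappa)/\varepsilon$ queries, up to logarithms, and fewer when the steepness is below $\kappa$. We know of no published lower bound that gives the joint dependence on dimension, conditioning and $n$.

The paper is organized as follows. Section~\ref{sec:optim} sets up the optimization problem and reviews the literature. Section~\ref{sec:sampling} describes the estimators and the algorithm. Section~\ref{sec:theory} states the upper bound, Theorem~\ref{thm:upper}, and the lower bound, Theorem~\ref{thm:lower}. Section~\ref{sec:examples} treats regression examples and Section~\ref{sec:discuss} discusses limitations. The proofs are in an appendix.

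\section{Second order optimization for VB}\label{sec:optim}

We use $\|\cdot\|$ for Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A parameter $\theta$ is normed as the vector of its entries. For a random variable, $\|X\|_p=(\e|X|^p)^{1/p}$. The symbols $c$ and $C$ are positive absolute constants that may change between appearances.

\subsection{The objective}

If $f$ is $\alpha$-strongly convex then so is $F$. Fix $\theta$ and let $g(z)=f(m+Wz)$. Gaussian integration by parts gives
\begin{equation}\label{eq:grad}
\nabla_mF=W^{-\mathsf T}\,\e\nabla g(z),\qquad
\nabla_WF=\operatorname{tril}\bigl(W^{-\mathsf T}(\e\nabla^2g(z)-I)\bigr),
\end{equation}
where $\operatorname{tril}$ takes the lower triangle. Write $\theta^*=(m^*,W^*)$ for the minimizer and $h(z)=f(m^*+W^*z)$ for the standardized target. Then
\begin{equation}\label{eq:stat}
\e\nabla h(z)=0\quad\text{and}\quad \e\nabla^2h(z)=I .
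\end{equation}
See Opper and Archambeau (2009) and Challis and Barber (2013). If $x^\circ$ minimizes $h$, then convexity and \eqref{eq:stat} give
\begin{equation}\label{eq:level}
\e h(z)-\min h\le \e\,\nabla h(z)\tran(z-x^\circ)=d .
\end{equation}

\subsection{Queries and steepness}\label{sec:steep}

A \emph{query} is a pair $(x,v)$, and its answer is $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$. Automatic differentiation supplies all three for a constant multiple of the cost of $f$. We count queries and not arithmetic.

Let $\kappa(f)$ be the smallest $\kappa$ for which some positive definite $A$ satisfies $A\preccurlyeq\nabla^2f\preccurlyeq\kappa A$ everywhere. This is the condition number after the best linear change of variables. The algorithm does not know $A$. Let
\[
b_p(f)=\bigl\|\,\|\nabla h(z)\|+|z\tran\nabla h(z)|\,\bigr\|_p .
\]
The \emph{steepness} of $f$ is $\min\{\kappa(f),b_L(f)\}$, for a logarithmic moment order $L$ given in Assumption~\ref{ass}.

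Whatever its condition number, a convex target has $b_1(f)\le5d$. Indeed, the Gaussian inequality of Pisier (1986) gives $\e\|\nabla h\|\le(\pi/2)\e\|\nabla^2h\|_F\le\pi d/2$. Also $z\tran\nabla h(z)$ has mean $d$, and it is at least $h(z)-h(0)\ge-d$ by \eqref{eq:level}. A steepness much larger than $d$ can therefore only come from rare events.

\subsection{Literature review}

Buchholz et al.\ (2018) brought RQMC into SGD for VB. Convergence rates with MC gradients were proved by Domke et al.\ (2023) and Kim et al.\ (2023). Lambert et al.\ (2022) proved rates using sampled Hessians. Kim et al.\ (2025) treat the mean field family, and Labarri\`ere et al.\ (2026) study preconditioning and growing batches. Domke (2019) gives unimprovable variance bounds for the reparameterization gradient. Those concern one estimator and do not restrict other algorithms. Giordano et al.\ (2024) and Burroni et al.\ (2024) optimize a fixed sample average, as we do for initialization.

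The exponent in \eqref{eq:rate} is known from randomized integration in fixed dimension. See Bakhvalov (1959) for twice differentiable integrands and Katscher et al.\ (1996) for convex ones. For very large $n$ we adapt Bakhvalov's bump construction and the polyhedral approximation of Dudley (1974). Most of the new work goes into the factor $dB$.

Our Hessian estimator uses symmetric rank one (SR1) updates in random directions, as in Lin et al.\ (2022). Its analysis is related to randomly pivoted Cholesky (Chen et al., 2025) and Hutch++ (Meyer et al., 2021). We also use random truncation (Rhee and Glynn, 2015), the balance heuristic (Veach and Guibas, 1995) and the ellipses of Murray et al.\ (2010). Lemma~\ref{lem:geom} is in the spirit of the matrix valued Fourier inequality of Ben-Aroya et al.\ (2008).

\section{Sampling methods}\label{sec:sampling}

Fix $\theta$, with $g(z)=f(m+Wz)$ and $H=\nabla^2g$. By \eqref{eq:grad} we must estimate $\e\nabla g$ and $\e H$. The reparameterization estimate $\nabla g(z)z\tran$ of $\e H$ pays a factor $\|z\|^2\approx d$ in variance. The estimate $H(z)$ pays a factor $d$ in queries, and it is very noisy when the curvature is concentrated near sharp ridges. The next two constructions avoid both costs.

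\subsection{Line search sampling}\label{sec:line}

Draw independent $z,w\sim\mathcal N(0,I)$ and let $x(s)=z\cos s+w\sin s$ for $0\le s\le1$. For each $s$, the point $x(s)$ and velocity $x'(s)$ are independent standard Gaussians. Let $D$ be a large constant multiple of $B$ and put
\[
\Psi(s)=x'(s)\tran\nabla g(x(s))+2Ds .
\]
Bisect $[0,1]$ a total of $\lceil CL\rceil$ times. Each time, keep one half with probability proportional to the increment of $\Psi$ over it. Use equal probabilities if either increment is not positive. Then choose $s$ uniformly in the last interval. This defines a density $p_0$, which can be sampled or evaluated with $O(L)$ queries.

We sample $s$ from $p=(1+p_0)/2$. With $H=H(x(s))$, let $a_0=x'(s)\tran Hx'(s)$, and let $a_i=w_i\tran Hw_i$ for five fresh standard Gaussians $w_i$. Define
\begin{equation}\label{eq:M}
M=\frac{6a_0}{p(s)\,(a_0+\dots+a_5)}\,H .
\end{equation}
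A product with $M$ costs one query.

\subsection{Truncated SR1 updates}\label{sec:sr1}

We approximate $M$ by SR1 updates from the zero matrix, in fresh Gaussian directions $w_i$. The residuals are
\[
R_0=M,\qquad R_{i+1}=R_i-\frac{R_iw_iw_i\tran R_i}{w_i\tran R_iw_i},
\]
with $R_{i+1}=0$ once $R_i=0$. We store $M-R_i$, so each update takes one query. Each update lowers the rank, so $R_d=0$.

Let $E_0=R_0-R_1$ and $E_j=R_{2^{j-1}}-R_{2^j}$ for $1\le j\le\lceil\log_2d\rceil$. These sum to $M$. Let $\hat t$ be the average of $w\tran Mw$ over four further Gaussians, and let $U$ be uniform on $[0,1]$. Set
\begin{equation}\label{eq:Mhat}
\widehat M=\sum_j\frac{1\{U\le\pi_j\}}{\pi_j}E_j
\quad\text{for}\quad\pi_j=\min\{1,\,2^{-j}\hat t/d\}.
\end{equation}
Only the updates that this sum needs are carried out. The \emph{secant estimator} of $\nabla F$ is \eqref{eq:grad} with $\nabla g(z)$ and $\widehat M$ in place of the two expectations.

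\subsection{Tangent plane control variates}\label{sec:tangent}

For very large $n$ we use an evenly spread design. Take $g$ at an initial parameter $\theta_0$, and let $G$ be a fixed large power of $BL$. Choose a $\delta$-net $\{y_j\}$ of the ball of radius $2G$, with at most $cn/(d^2L)$ points and the smallest possible $\delta$. Find points $x_j$ with $\|x_j+\nabla g(x_j)-y_j\|\le\delta$. Let $\hat f$ be the maximum of the tangent planes of $f$ at the points $m_0+W_0x_j$.

The \emph{tangent estimator} of $\nabla F(\theta)$ is the exact gradient of \eqref{eq:F} with $\hat f$ in place of $f$, plus $(f-\hat f)(x)\nabla_\theta\log q_\theta(x)$ for $x\sim q_\theta$. It is unbiased. Once $\hat f$ is built it takes one query.

Algorithm 1 can use either estimator. It stops early if its $n$ queries run out or a step is undefined.

\medskip
\noindent\textbf{Algorithm 1.} Input: $n$, and $B$, $\Lambda$, $L$ from Assumption~\ref{ass}.
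\begin{enumerate}
\item Replace the expectation in \eqref{eq:F} by an average over $\lceil\sqrt n\rceil$ MC points. Minimize this to within $1/n$ by the ellipsoid method, over the box $|m_i|\le\Lambda^2$, $|W_{ij}|\le\Lambda$, $W_{ii}\ge1/\Lambda$. Call the result $\theta_0$.
\item Average $(f(x)-f(x'))\nabla_\theta^2q_{\theta_0}(x)/q_{\theta_0}(x)$ over $\lceil\sqrt n\rceil$ independent pairs $x,x'\sim q_{\theta_0}$. Add the Hessian of $-\log\det W$ at $\theta_0$. Call the result $\widehat J$.
\item For $0\le k<K=\lceil3L\rceil$, average $n_g=\lfloor cn/L^2\rfloor$ independent estimates of $\nabla F(\theta_k)$ to get $\bar g_k$. Set $\theta_{k+1}=\theta_k-\widehat J^{-1}\bar g_k$. Output $\theta_K$.
\end{enumerate}

\section{Theoretical guarantees}\label{sec:theory}

\begin{assumption}\label{ass}
We have $B\ge d\ge2$, $\Lambda\ge n$ and $L=\log\Lambda$, and $f$ satisfies these conditions.
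\begin{enumerate}
\item[(a)] Regularity. The Hessian satisfies $\Lambda^{-1}I\preccurlyeq\nabla^2f\preccurlyeq\Lambda I$ and is $\Lambda$-Lipschitz. The minimizer of $f$ has norm at most $\Lambda$.
\item[(b)] Bounded steepness. $\min\{\kappa(f),b_L(f)\}\le B$.
\end{enumerate}
\end{assumption}

The constant $\Lambda$ appears in our bounds only through $L$. In the next three results, $C_0$ is a sufficiently large absolute constant.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that Assumption~\ref{ass} holds and $n\ge(BL)^{C_0}$. Then with probability at least $0.9$, Algorithm 1 finishes within $n$ queries and
\[
F(\theta_K)-F^*\le
\begin{cases}
CL^5\,dB/n&\text{with the secant estimator,}\\[2pt]
(BL)^C\,n^{-1-4/d}&\text{with the tangent estimator.}
\end{cases}
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $B\ge d\ge2$ and $B^{C_0}\le n\le\Lambda$. Consider any randomized algorithm that observes $f$, $\nabla f$ and the whole of $\nabla^2f$ at $n$ adaptively chosen points and outputs $\hat\theta$.
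\begin{enumerate}
\item[(a)] If $\log n\le d^{1/10}$, then some $f$ satisfying Assumption~\ref{ass}, with $\kappa(f)\le B$, has
\[
\pr\Bigl(F(\hat\theta)-F^*\ge\frac{c\,dB}{n(\log n)^{11}}\Bigr)>0.1 .
\]
\item[(b)] In all cases, some $f$ satisfying Assumption~\ref{ass}, with $\kappa(f)\le2$, has
\[
\pr\bigl(F(\hat\theta)-F^*\ge d^{-C}n^{-1-4/d}\bigr)>0.1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Let $\mathcal E_n$ be the infimum of the gaps that an algorithm with $n$ queries can guarantee, with probability at least $0.9$, for every $f$ satisfying Assumption~\ref{ass}.

\begin{corollary}[Minimax rate]\label{cor}
For each $a\ge1$ there is a constant $C_a$ such that, whenever $2\le d\le B\le d^a$ and $(BL)^{C_0}\le n\le\Lambda$,
\[
L^{-C_a}\,\frac{dB}{n^{1+4/d}}\le\mathcal E_n\le L^{C_a}\,\frac{dB}{n^{1+4/d}} .
\]
The same bounds hold for the subclass with $\kappa(f)\le B$.
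\end{corollary}
\begin{proof}
If $\log n\le d^{1/10}$ then $1\le n^{4/d}\le e^4$, and we use the first bound of each theorem. Otherwise $d\le L^{10}$ and $B\le L^{10a}$, and we use the second.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} covers every combination of RQMC, control variates, importance sampling, line searches and quasi-Newton updates. It is consistent with the asymptotics of scrambled nets. Their $o(1/n)$ variance is not uniform in the integrand, and their rate near $n^{-3}$ relies on mixed derivatives of order up to $d$.
\end{remark}

\begin{remark}
In the range of Corollary~\ref{cor}, receiving all $d$ columns of the Hessian for the price of one improves the minimax gap by at most logarithmic factors.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Bayesian logistic regression}

With design matrix $X$ and a standard Gaussian prior, $\kappa(f)\le1+\|X\|^2/4$. Condition (a) holds with $\Lambda$ polynomial in $n$, $\|X\|$ and the number of observations. Up to logarithms, Theorem~\ref{thm:upper} gives a gap of $d(d+\|X\|^2)/n$.

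\subsection{Robust and sparse regression}

Let $f(x)=\sum_i\psi_i(c_i\tran x-y_i)$, where the sum includes the prior terms. Suppose that each $\psi_i$ is nonnegative, even and convex with $\psi_i(2t)\le4\psi_i(t)$. Examples are $t^2$, $\log\cosh t$ and the smoothed absolute value $\sqrt{\delta^2+t^2}-\delta$. Here $\kappa(f)$ can diverge as $\delta\to0$. Nevertheless
\begin{equation}\label{eq:robust}
b_L(f)\le CL\,(d+\min f).
\end{equation}

To see this, write one term of $h$ as $\psi(\mu+\sigma\xi)$ with $\xi\sim\mathcal N(0,1)$ and $\sigma\ge0$. Its mean is at least $c\,\psi(|\mu|+\sigma)$. For $0\le s\le2$,
\[
\psi(\mu+s\sigma\xi)\le4\max(1,2|\xi|)^2\,\psi(|\mu|+\sigma).
\]
Summing and using \eqref{eq:level} gives $\|h(sz)\|_L\le CL(d+\min f)$. Since $h$ is convex and nonnegative, $|z\tran\nabla h(z)|\le h(2z)+h(0)$ and $(w\tran\nabla h(z))_+\le h(z+w)$. Averaging the last inequality over a Gaussian $w$ bounds $\|\nabla h(z)\|$, and \eqref{eq:robust} follows.

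Up to logarithms the gap is then $d(d+\min f)/n$, however collinear the design and however sharp the smoothing.

\section{Discussion}\label{sec:discuss}

In the worst case, second order information removes a factor $d$ and all of the conditioning that is not steepness. Better sampling contributes $n^{-4/d}$. Larger gains from RQMC in high dimensions must come from structure beyond convexity and bounded curvature, such as low effective dimension.

The results have limits. We did not optimize $C_0$ or the powers of $L$, and we do not determine the minimax gap for $n<(BL)^{C_0}$. For steepness below $d$, Theorem~\ref{thm:upper} applies with $B=d$, but we have not shown that its factor $d^2$ is then necessary. Algorithm 1 is designed to count queries, and we have not tested it numerically. In particular, the tangent estimator needs Gaussian integrals of a piecewise linear function. These take no queries but may take much time. The secant estimator is simple, and because it is unbiased it can be used inside SGD or L-BFGS.

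\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. \emph{Vestnik MGU}, 4.

Ben-Aroya, A., Regev, O., and de Wolf, R. (2008). A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. \emph{FOCS}.

Buchholz, A., Wenzel, F., and Mandt, S. (2018). Quasi-Monte Carlo variational inference. \emph{ICML}.

Burroni, J., Domke, J., and Sheldon, D. (2024). Sample average approximation for black-box variational inference. \emph{UAI}.

Challis, E. and Barber, D. (2013). Gaussian Kullback-Leibler approximate inference. \emph{JMLR}, 14.

Chen, Y., Epperly, E. N., Tropp, J. A., and Webber, R. J. (2025). Randomly pivoted Cholesky. \emph{Comm.\ Pure Appl.\ Math.}, 78.

Diao, M., Balasubramanian, K., Chewi, S., and Salim, A. (2023). Forward-backward Gaussian variational inference via JKO in the Bures--Wasserstein space. \emph{ICML}.

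Domke, J. (2019). Provable gradient variance guarantees for black-box variational inference. \emph{NeurIPS}.

Domke, J., Garrigos, G., and Gower, R. (2023). Provable convergence guarantees for black-box variational inference. \emph{NeurIPS}.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{J.\ Approx.\ Theory}, 10.

Giordano, R., Ingram, M., and Broderick, T. (2024). Black box variational inference with a deterministic objective. \emph{JMLR}, 25.

Katscher, C., Novak, E., and Petras, K. (1996). Quadrature formulas for multivariate convex functions. \emph{J.\ Complexity}, 12.

Kim, K., Oh, J., Wu, K., Ma, Y.-A., and Gardner, J. R. (2023). On the convergence of black-box variational inference. arXiv:2305.15349.

Kim, K., Ma, Y.-A., Campbell, T., and Gardner, J. R. (2025). Nearly dimension-independent convergence of mean-field black-box variational inference. arXiv:2505.21721.

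Kim, K., Fu, Q., Ma, Y.-A., Gardner, J. R., and Campbell, T. (2026). Stochastic gradient variational inference with Price's gradient estimator from Bures-Wasserstein to parameter space. arXiv:2602.18718.

Labarri\`ere, H., Molinari, C., Villa, S., and Rosasco, L. (2026). SGD for variational inference: tackling unbounded variance via preconditioning and dynamic batching. arXiv:2605.07531.

Lambert, M., Chewi, S., Bach, F., Bonnabel, S., and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. \emph{NeurIPS}.

Lin, D., Ye, H., and Zhang, Z. (2022). Explicit convergence rates of greedy and random quasi-Newton methods. \emph{JMLR}, 23.

Liu, S. and Owen, A. B. (2021). Quasi-Monte Carlo quasi-Newton in variational Bayes. \emph{JMLR}, 22(243). arXiv:2104.02865.

Meyer, R. A., Musco, C., Musco, C., and Woodruff, D. P. (2021). Hutch++: optimal stochastic trace estimation. \emph{SOSA}.

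Murray, I., Adams, R. P., and MacKay, D. J. C. (2010). Elliptical slice sampling. \emph{AISTATS}.

Nemirovski, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

Opper, M. and Archambeau, C. (2009). The variational Gaussian approximation revisited. \emph{Neural Computation}, 21.

Owen, A. B. (1997). Scrambled net variance for integrals of smooth functions. \emph{Ann.\ Statist.}, 25.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.}, 1206.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper.\ Res.}, 63.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.}, 12.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Veach, E. and Guibas, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. \emph{SIGGRAPH}.

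\endgroup

\appendix
\section{Proofs of the main theorems}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We write $\poly$ for any positive quantity bounded by $(BL)^C$, where $C$ does not depend on $C_0$. Taking $C_0$ large then makes $\poly\cdot n^{-c}$ smaller than any given $1/\poly$.

The map $(m,W)\mapsto((W^*)^{-1}(m-m^*),(W^*)^{-1}W)$ is affine and preserves triangularity. The sample average objective, the estimators and the Newton steps all transform accordingly. We therefore analyze them in these coordinates, where $f=h$ and $\theta^*=(0,I)$. By \eqref{eq:stat}, the original $W^*$ has singular values in $[\Lambda^{-1/2},\Lambda^{1/2}]$. So $\nabla^2h\preccurlyeq\Lambda^2I$, and $\nabla^2h$ is $\Lambda^{5/2}$-Lipschitz. Let $J=\nabla^2F(\theta^*)$ and $\|u\|_J^2=u\tran Ju$.

Suppose that $X\ge0$, $0\le Y\le\Lambda^3y$ and $\e Y\le y$. H\"older's inequality with $p=L/2$ gives
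\begin{equation}\label{eq:holder}
\e XY\le\|X\|_p(\Lambda^3y)^{1/p}y^{1-1/p}=e^6\,\|X\|_{L/2}\,y .
\end{equation}

Our first lemma shows that $J$ cannot have many small eigenvalues. Using only its bound on the smallest one would cost another factor $d$.

\begin{lemma}\label{lem:geom}
We have $J\succcurlyeq cI/(dL^2)$. If $\xi$ is a random vector with $\e\xi\xi\tran\preccurlyeq\sigma^2I$ and $\Gamma$ is a random lower triangular matrix, then
\[
\e\|(\xi,\Gamma)\|_{J^{-1}}^2\le CL^2d\sigma^2+4\,\e\|\Gamma\|_F^2 .
\]
\end{lemma}
\begin{proof}
Let $H=\nabla^2h(z)$, $T_k=\e z_kH$, $Q=\sum_kT_k^2$ and $\tau=\tr Q$. We first show that $\tau\le CdL^2$.

Bessel's inequality gives $Q\preccurlyeq\e H^2\preccurlyeq\Lambda^2I$. For $0\le j\le CL$, let $\Pi_j$ and $\Pi_{\le j}$ be the spectral projections of $Q$ for $[2^j,2^{j+1})$ and $[0,2^{j+1})$. Put $d_j=\tr\Pi_j$ and $\tau_j=\sum_k\|\Pi_jT_k\Pi_{\le j}\|_F^2$. The diagonal block for eigenvalues below $1$ contributes at most $d$ to $\tau$. Since each $T_k$ is symmetric, $\tau\le d+2\sum_j\tau_j$.

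Let $X=\sum_kz_k\Pi_jT_k\Pi_{\le j}$. Both $\e XX\tran$ and $\e X\tran X$ have norm at most $2^{j+1}$. The bound for Gaussian matrix series (Tropp, 2012, Theorem 1.5) gives $\pr(\|X\|\ge s)\le2d\exp(-s^2/2^{j+2})$. So $\|X\|$ has $L/2$ moment norm at most $C\sqrt{2^jL}$. By \eqref{eq:holder} with $y=\sqrt{d_jd}$,
\[
\tau_j=\e\tr(X\tran\Pi_jH\Pi_{\le j})\le\e\,\|X\|\sqrt{\tr(\Pi_jH)\tr H}\le C\sqrt{Ld\,2^jd_j}.
\]
Now $\sum_j2^jd_j\le\tau$, so Cauchy--Schwarz gives $\tau\le d+CL\sqrt{d\tau}$. Hence $\tau\le CdL^2$.

Next take a direction $(v,\Delta)$ and let $S=(\Delta+\Delta\tran)/2$. Since $\Delta$ is triangular, $\|\Delta\|_F^2\le2\|S\|_F^2$. The objective depends on $W$ only through $WW\tran$, which changes in the same way to first order along $\Delta$ and $S$. At the critical point $\theta^*$ the second derivatives therefore agree:
\[
\|(v,\Delta)\|_J^2=\e\,(v+Sz)\tran H(v+Sz)+\|S\|_F^2 .
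\]
Define $\mathcal TS=\e HSz$. This linear map has squared Hilbert--Schmidt norm at most $\tau$. Because $\e H=I$, Cauchy--Schwarz gives $\|\e Hy\|^2\le\e y\tran Hy$ for any random vector $y$. So
\[
\|(v,\Delta)\|_J^2\ge\|v+\mathcal TS\|^2+\|S\|_F^2 .
\]
This gives the bound on $J$. Writing $\xi\tran v=\xi\tran(v+\mathcal TS)-\langle\mathcal T^*\xi,S\rangle$, it also gives
\[
\|(\xi,\Gamma)\|_{J^{-1}}^2\le\|\xi\|^2+2\|\mathcal T^*\xi\|_F^2+4\|\Gamma\|_F^2 .
\]
The first two terms have total mean at most $\sigma^2(d+2\tau)$.
\end{proof}

\begin{lemma}\label{lem:local}
There is a ball $\mathcal U$ about $\theta^*$, of radius $1/\poly$, such that the following hold for all $\theta\in\mathcal U$.
\begin{enumerate}
\item[(i)] $0.95J\preccurlyeq\nabla^2F(\theta)\preccurlyeq1.05J$, and $\|J\|\le\poly$.
\item[(ii)] For $x\sim q_\theta$, both $\|h(x)-\e h(z)\|_4$ and $\bigl\|\|\nabla h(x)\|\bigr\|_{L/2}$ are at most $\poly$.
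\item[(iii)] For $g(z)=h(m+Wz)$ and $H=\nabla^2g$, we have $\e H\preccurlyeq2I$. The quantities $\|\nabla g(0)\|$, $\|H\|$ and the Lipschitz constant of $H$ are at most $\Lambda^3$. Moreover
\begin{equation}\label{eq:cases}
\text{either}\quad H\preccurlyeq2BI\quad\text{or}\quad\bigl\|\,\|\nabla g(z)\|+|z\tran\nabla g(z)|\,\bigr\|_{L/2}\le CB .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
If $\kappa(f)\le B$, then \eqref{eq:stat} gives $\nabla^2h\preccurlyeq BI$ and $\|\nabla h(z)\|\le B(\|z\|+\sqrt d)$. So in both cases of Assumption~\ref{ass}(b), $\|\nabla h(z)\|$ has $L$th moment norm at most $\poly$. The Gaussian Poincar\'e inequality for eighth moments gives $\|h(z)-\e h(z)\|_8\le\poly$.

Let $\|\theta-\theta^*\|\le c/d$. A Gaussian integral shows that $q_\theta/q_{\theta^*}$ has fourth moment norm at most $2$ under $q_{\theta^*}$. Cauchy--Schwarz now gives (ii). A derivative of $q_\theta$ in $\theta$ of order at most three is $q_\theta$ times a polynomial of degree at most six, with coefficients at most $\poly$. Differentiating $\int(h-\e h)q_\theta$ shows that the first three derivatives of $F$ are at most $\poly$.

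Since $J\succcurlyeq I/\poly$, shrinking the radius to $1/\poly$ gives (i). It also gives $\e H=W\tran\nabla_m^2F(\theta)W\preccurlyeq2I$. The three bounds by $\Lambda^3$ follow from the bounds on $\nabla^2h$ and from $\e\nabla h=0$. The first case of \eqref{eq:cases} holds if $\kappa(f)\le B$. Otherwise, put $x=m+Wz$ and note that $\nabla g(z)=W\tran\nabla h(x)$ and $z\tran\nabla g(z)=(x-m)\tran\nabla h(x)$. Cauchy--Schwarz with the density ratio gives the second case.
\end{proof}

In the next lemmas $\theta\in\mathcal U$, and $g$ and $H$ are as in (iii).

\begin{lemma}\label{lem:cov}
$\operatorname{Cov}(\nabla g(z))\preccurlyeq CBI$.
\end{lemma}
\begin{proof}
Let $H_\lambda(y)=\e_wH(\sqrt\lambda\,y+\sqrt{1-\lambda}\,w)$ for independent standard Gaussians $y$ and $w$. For a unit vector $v$, the Gaussian covariance identity gives
\[
\operatorname{Var}(v\tran\nabla g)=\int_0^1\e\|H_\lambda v\|^2\,d\lambda\le\int_0^1\e\,\|H_\lambda\|\,v\tran H_\lambda v\,d\lambda .
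\]
Also $\e v\tran H_\lambda v\le2$, which settles the first case of \eqref{eq:cases}. In the second case, integration by parts in $w$ gives $\|H_\lambda\|\le(1-\lambda)^{-1/2}(\e_w\|\nabla g\|^2)^{1/2}$. By Jensen's inequality and \eqref{eq:holder}, the integrand is at most $CB(1-\lambda)^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:line}
The matrix \eqref{eq:M} satisfies $\e M=\e H$ and $\e\|M\|_F^2\le C\sqrt L\,dB$.
\end{lemma}
\begin{proof}
Write $a_+=a_0+\dots+a_5$. Integrating out $s$ gives
\[
\e M=\int_0^1\e\,\frac{6a_0}{a_+}H(x(s))\,ds,\qquad
\e\|M\|_F^2=\int_0^1\e\,\frac{36\,a_0^2\,\|H(x(s))\|_F^2}{p(s)\,a_+^2}\,ds .
\]
For fixed $s$, the $a_i$ are IID given $x(s)$. So $6a_0/a_+$ has conditional mean one, and $\e M=\e H$. Since $p\ge1/2$, the second moment is at most $72\,\e\|H\|_F^2$. This is at most $CdB$ in the first case of \eqref{eq:cases}.

For the second case, let $\mathcal G$ be the event that
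\begin{itemize}
\item $\|z\|,\|w\|\le\Lambda$,
\item $|x(s)\tran\nabla g(x(s))|\le D$ for all $s\in[0,1]$, and
\item $|x'(s)\tran\nabla g(x(s))|\le D\sqrt L$ for $s\in\{0,1\}$.
\end{itemize}
Under the first condition, $x\tran\nabla g(x)$ and $a_0$ are $\Lambda^C$-Lipschitz in $s$. Apply Markov's inequality with moment $L/2$ on a grid of $\Lambda^C$ values of $s$. For the third condition, use the independence of $x'(s)$ and $x(s)$. This gives $\pr(\mathcal G^c)\le\Lambda^{-10}$ when $D/B$ is a large enough constant. So $\mathcal G^c$ contributes at most $72d\Lambda^{-4}$ to the second moment.

On $\mathcal G$ we have $\Psi'=a_0-x\tran\nabla g(x)+2D\ge a_0+D$ and $\Psi(1)-\Psi(0)\le4D\sqrt L$. All increments are positive, so the bisection probabilities telescope. Thus $p_0(s)$ is the mean of $\Psi'$ over the final interval containing $s$, divided by $\Psi(1)-\Psi(0)$. The interval is so short that $a_0$ varies by at most $D$ on it. Hence $a_0/p\le8D\sqrt L$.

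Given $x(s)$, the ratio $(a_1+\dots+a_5)/\tr H$ is a convex combination of $\chi^2_5$ variables. By Jensen's inequality its inverse square has mean at most $1/3$. It is conditionally independent of $a_0$, whose mean is $\tr H$. So the contribution of $\mathcal G$ is at most
\[
CD\sqrt L\;\e\,\frac{a_0(\tr H)^2}{(a_1+\dots+a_5)^2}\le CD\sqrt L\;\e\tr H\le C\sqrt L\,dB .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sr1}
For a fixed positive definite $M$, the estimate \eqref{eq:Mhat} is unbiased and $\e\|\widehat M-M\|_F^2\le CL^2d\tr M$. Its expected number of products with $M$ is at most $4+CL\tr M/d$.
\end{lemma}
\begin{proof}
For $R\succcurlyeq0$ and a Gaussian $w$,
\[
\e(w\tran R^2w)(w\tran Rw)=\tr R^2\tr R+2\tr R^3\le3\tr R^2\tr R .
\]
By Cauchy--Schwarz, $\e(w\tran R^2w/w\tran Rw)\ge\tr R^2/(3\tr R)$ for $R\ne0$. Therefore
\[
\e\|R_i\|_F^2\le3\tr M\;\e(\tr R_i-\tr R_{i+1}).
\]
The $R_i$ are positive semidefinite and decreasing, so their Frobenius norms decrease. Summing gives $\e\|R_i\|_F^2\le3(\tr M)^2/(i+1)$. Each $E_j$ lies between $0$ and the residual at the start of its block. Hence $\e\|E_j\|_F^2\le6\cdot2^{-j}(\tr M)^2$.

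Averaging over $U$ shows that $\widehat M$ is unbiased. We have $\e\hat t=\tr M$, and Jensen's inequality gives $\e(1/\hat t)\le2/\tr M$. There are at most $CL$ levels, and $1/\pi_j-1\le2^jd/\hat t$. So
\[
\e\|\widehat M-M\|_F^2\le CL\sum_j\e\|E_j\|_F^2\;\e\frac{2^jd}{\hat t}\le CL^2d\tr M .
\]
The expected number of products is at most $4+\sum_j2^j\e\pi_j$.
\end{proof}

We use the following property of the ellipsoid method (Nemirovski and Yudin, 1983). It minimizes a convex function on a box in $\real^k$, to within $\varepsilon$ times its range, using $O(k^2\log(k/\varepsilon))$ values and gradients.

\begin{lemma}\label{lem:tangent}
If $\theta_0\in\mathcal U$, then $\hat f$ can be built with $n/4$ queries. For $\theta\in\mathcal U$ and $x\sim q_\theta$ it satisfies $\|(f-\hat f)(x)\|_4\le\poly\cdot n^{-2/d}$.
\end{lemma}
\begin{proof}
Here $g$ is taken at $\theta_0$. Volume bounds show that the net has $n^{-1/d}\le\delta\le\poly\cdot n^{-1/d}$. We find $x_j$ by approximately minimizing the strongly convex function $g(x)+\|x-y_j\|^2/2$. That takes $O(d^2L)$ queries for each $j$.

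Suppose that $\|x\|\le G$ and $\|\nabla g(x)\|\le G$. Choose $y_j$ within $\delta$ of $x+\nabla g(x)$. Then $u=x-x_j$ and $v=\nabla g(x)-\nabla g(x_j)$ satisfy $\|u+v\|\le2\delta$. By convexity,
\[
0\le g(x)-g(x_j)-\nabla g(x_j)\tran u\le u\tran v\le\|u+v\|^2/4\le\delta^2 .
\]
For every other $x$, the error is at most $\Lambda^3\|x-x_1\|^2$, and $\|x_1\|\le\Lambda^4$. By Lemma~\ref{lem:local}(ii) and Markov's inequality, a suitable $G=\poly$ gives those points probability at most $\Lambda^{-200}$ under every $q_\theta$ with $\theta\in\mathcal U$. By Cauchy--Schwarz they contribute less than $1/\Lambda\le n^{-2/d}$ to the norm.
\end{proof}

We can now prove Theorem~\ref{thm:upper}.

\begin{proof}
\emph{Step 1.} Let $k\le2d^2$ be the dimension of $\theta$. In the original coordinates the box contains $\theta^*$. This follows from the singular value bounds on $W^*$ and from $f(m^*)\le\min f+d$, which holds by \eqref{eq:level}. Except with probability $0.01$, the sample average objective $\widehat F$ has range at most $\Lambda^C$ on the box. So $\poly\cdot\sqrt n$ queries give a $\theta_0$ with $\widehat F(\theta_0)\le\widehat F(\theta^*)+1/n$.

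The function $\varphi_z(\theta)=h(m+Wz)-h(z)$ is convex and vanishes at $\theta^*$. Let $Z$ be its largest absolute value at the $2k$ vertices of a cross-polytope inscribed in $\mathcal U$. Lemma~\ref{lem:local}(ii) gives $\e Z^2\le\poly$. Convexity and central symmetry give $|\varphi_z|\le Z$ on the polytope. So $\varphi_z$ is $(\poly\cdot Z)$-Lipschitz on a smaller ball $\mathcal U'$ of radius $1/\poly$.

Now apply the maximal inequality for Lipschitz parametric classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35). It bounds the expected supremum over $\mathcal U'$ of the sampling error in $\e\varphi_z$ by $\poly$ divided by the square root of the sample size. That is $\poly\cdot n^{-1/4}$. On $\mathcal U'$ we also have $F(\theta)-F^*\ge\|\theta-\theta^*\|^2/\poly$. So with probability $0.99$, $\widehat F>\widehat F(\theta^*)+1/n$ on a sphere of radius $\poly\cdot n^{-1/8}$ about $\theta^*$. By convexity the same holds outside the sphere. Hence $\|\theta_0-\theta^*\|\le\poly\cdot n^{-1/8}$.

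\emph{Step 2.} Since $\nabla_\theta^2q_\theta$ integrates to zero, $\widehat J$ is unbiased for $\nabla^2F(\theta_0)$. By Lemma~\ref{lem:local}(ii), its error is at most $\poly\cdot n^{-1/4}$ with probability $0.99$. Then $0.9J\preccurlyeq\widehat J\preccurlyeq1.1J$.

\emph{Step 3.} Let $V$ bound the mean squared error of one gradient estimate on $\mathcal U$, in the $J^{-1}$ norm. For the secant estimator, $\e\tr M\le2d$. Lemmas~\ref{lem:geom}, \ref{lem:cov}, \ref{lem:line} and \ref{lem:sr1} then give $V\le CL^2dB$, at an expected cost of $O(L)$ queries. For the tangent estimator, Lemmas~\ref{lem:geom} and \ref{lem:tangent} give $V\le\poly\cdot n^{-4/d}$.

Let $e_k=\bar g_k-\nabla F(\theta_k)$, and consider the iterations up to the first exit from $\mathcal U$. By Markov's inequality, with probability $0.98$ they use at most $n/4$ queries and all have $\|e_k\|_{J^{-1}}^2\le100KV/n_g$. If $\bar J_k$ is the mean of $\nabla^2F$ between $\theta^*$ and $\theta_k$, then
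\[
\theta_{k+1}-\theta^*=\widehat J^{-1}(\widehat J-\bar J_k)(\theta_k-\theta^*)-\widehat J^{-1}e_k .
\]
Therefore $\|\theta_{k+1}-\theta^*\|_J\le\frac12\|\theta_k-\theta^*\|_J+2\|e_k\|_{J^{-1}}$. The initial error and the $e_k$ are at most $\poly\cdot n^{-1/8}$, so by induction there is no exit. Finally,
\[
F(\theta_K)-F^*\le\|\theta_K-\theta^*\|_J^2\le4^{-K}+\frac{CKV}{n_g}\le\Lambda^{-4}+\frac{CL^3V}{n}.
\]
Substituting the two values of $V$ gives the two bounds. The failure probabilities sum to less than $0.1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In both parts we draw $f$ at random and show that the algorithm fails with probability above $0.1$. Some fixed $f$ then has that property. We may condition on the algorithm's own randomness. Write $\hat m$ for its estimate of $m^*$ and $\theta^\circ=(0,I)$.

Let $\epsilon_i$ be independent uniform signs and let $y$ and $v_i$ be fixed vectors. Then $X=\|y+\sum_i\epsilon_iv_i\|^2$ has $\e X^2\le3(\e X)^2$. The Paley--Zygmund inequality gives
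\begin{equation}\label{eq:pz}
\pr\Bigl(X\ge\tfrac14\textstyle\sum_i\|v_i\|^2\Bigr)\ge3/16 .
\end{equation}

\begin{proof}[Proof of part (a)]
We hide many small steep caps in random directions. A radial term prevents the algorithm from finding them by querying far from the origin.

\emph{Construction.} Let $\ell=\log n$, which is large because $C_0$ is. Put
\[
\mu=\frac1{1000n},\quad N=\Bigl\lceil\frac{d}{B\ell^3\mu}\Bigr\rceil,\quad\beta=\frac B{\ell^4},\quad\rho=\sqrt d+\ell,\quad q=\lceil\ell\rceil .
\]
Then $N\le n$, and $N\mu$ is within a factor $2$ of $d/(B\ell^3)$. Let $a_1,\dots,a_N$ be independent and uniform on the unit sphere. Let $\zeta$ be one coordinate of such a vector, and define $t$ by $\pr(\zeta>t/(\rho+1))=\mu$.

The density of $\sqrt d\,\zeta$ is proportional to $(1-s^2/d)^{(d-3)/2}$. So its tail at $s$ is within constant factors of $e^{-s^2/2}/s$ for $1\le s\le d^{1/5}$. Since $\ell\le d^{1/10}$, it follows that $t$ is of order $\sqrt\ell$ and that $t-t\sqrt d/(\rho+1)\le1/t$. With $\eta=1/t$ we obtain
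\begin{equation}\label{eq:cap}
\pr(\sqrt d\,\zeta>t+2\eta)\ge c\mu .
\end{equation}

Fix a smooth convex $\omega$ that vanishes on $(-\infty,0]$ and has slope one on $[1,\infty)$. Define
\[
w(x)=\frac{t\,\omega(\|x\|-\rho)}{\rho+1},\qquad u_i(x)=a_i\tran x-t-w(x),\qquad
S(u)=\Bigl(\eta^q+\sum_i(u_i)_+^q\Bigr)^{1/q}.
\]
We call cap $i$ active at $x$ if $u_i(x)>0$. Since $\omega(s)\ge s-1$, we have $t+w(x)\ge t\|x\|/(\rho+1)$. Therefore
\begin{equation}\label{eq:hidden}
\pr(u_i(x)>0)\le\mu\quad\text{for every fixed }x .
\end{equation}
By rotation invariance, $\pr_z(u_i(z)>0)\le\mu$ for every fixed $a_i$ as well. Our target is
\[
f(x)=\frac\alpha2\|x\|^2+\beta\phi(x),\qquad\phi(x)=3w(x)+S(u(x))-\eta .
\]
The constant $\alpha$ is defined by $\beta\,\e_a\e_z\nabla^2\phi(z)=(1-\alpha)I$. Rotation invariance makes the left side a multiple of $I$.

\emph{The target is admissible.} For $k\le3$, H\"older's inequality gives $\sum_i((u_i)_+/S)^{q-k}\le N^{k/q}\le e^k$. Also $S\ge\eta$. It follows that $0\le\partial_iS\le1$ and $\sum_i\partial_iS\le e$. It also follows that the absolute values of the $k$th partial derivatives of $S$ sum to at most $C(q/\eta)^{k-1}$.

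The map $(y,s)\mapsto3s+S(y-s\mathbf 1)$ is thus convex and nondecreasing in $s$. Since $w$ is convex, so is $\phi$. The chain rule bounds its second and third derivatives by $C\ell^{3/2}$ and $C\ell^3$. On $\|x\|\le\rho$, its Hessian has trace at most $C\ell^{3/2}$ and vanishes unless a cap is active. Since $\pr(\|z\|>\rho)\le e^{-\ell^2/2}$,
\[
0\le d(1-\alpha)\le C\beta\ell^{3/2}(N\mu+de^{-\ell^2/2})\le d/2 .
\]
So $I/2\preccurlyeq\nabla^2f\preccurlyeq BI/2$, the Hessian is $B$-Lipschitz, and the minimizer of $f$ is $0$. Assumption~\ref{ass} holds with $\kappa(f)\le B$.

\emph{The optimal mean.} The averaged objective $\e_aF$ is stationary at $\theta^\circ$ and even in $m$. Its Hessian there has $mm$ block $I$ and $mW$ block $0$.

The random parts of the first two derivatives of $F$ at $\theta^\circ$ are Gaussian integrals of $\beta\phi$ against polynomials of degree at most four. Deleting cap $i$ changes $\phi$ by at most $(u_i)_+$. By H\"older's inequality with exponent $\ell$, it changes each integral by at most $B^C\mu^{1-1/\ell}\le B^{C}/n$. The Efron--Stein inequality shows that, with probability $0.99$, these derivatives are all within $B^C/\sqrt n$ of their means.

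Strong convexity then gives $\|\theta^*-\theta^\circ\|\le B^C/\sqrt n$. The third derivatives of $F$ near $\theta^\circ$ are at most $B^C$. Expanding $\nabla_mF(\theta^*)=0$ gives
\begin{equation}\label{eq:mstar}
m^*=-\beta\,\e_z\,z\phi(z)+O(B^C/n).
\end{equation}

Let $\sigma(s)=(\eta^q+s_+^q)^{1/q}-\eta$, and write $S(u)-\eta=\sum_i\sigma(u_i)+r$. The radial term contributes nothing to \eqref{eq:mstar}. By symmetry $\e_z\,z\sigma(u_i(z))=\nu a_i$ for a constant $\nu$. Since $t\sigma(2\eta)\ge1$, equation \eqref{eq:cap} gives
\[
\nu\ge\pr(\sqrt d\le\|z\|\le\rho)\,\pr(\sqrt d\,\zeta>t+2\eta)\ge c\mu .
\]

The remainder $Y=\e_z\,zr(z)$ has mean zero over the $a_i$. Let $O_i$ be the set of $z$ where cap $i$ and at least one other cap are active. Deleting cap $i$ changes $r$ only on $O_i$, and there by at most $|a_i\tran z|$. So it changes $Y$ by at most $C\ell\,\pr_z(O_i)^{1-1/\ell}$ in norm. By \eqref{eq:hidden}, $\pr_z(O_i)\le\mu$ and $\e_a\pr_z(O_i)\le N\mu^2$. The Efron--Stein inequality gives
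\[
\e\|Y\|^2\le C\ell^2N^2\mu^3\le CN\mu^2/\ell .
\]
Also $B^C/n$ is negligible beside $\beta\mu\sqrt N$. So with probability $0.98$,
\begin{equation}\label{eq:linear}
\Bigl\|m^*+\beta\nu\sum_ia_i\Bigr\|\le\beta\nu\sqrt N/10 .
\end{equation}

\emph{What the algorithm learns.} Call cap $i$ seen if $|a_i\tran x|>t+w(x)$ at some queried point $x$. Until it is seen, the answers are the same whether that cap is present, reflected or deleted. With the cap deleted, the queries are independent of $a_i$. By \eqref{eq:hidden}, the cap is seen with probability at most $2n\mu$. So at least $N/2$ caps are unseen with probability $0.996$.

Condition on the pairs $\{\pm a_i\}$, the set of seen caps and their signs. Reflecting unseen caps leaves the whole run unchanged. So $\hat m$ is fixed, while the unseen signs are independent and uniform. If at least $N/2$ caps are unseen, then \eqref{eq:pz} gives $\|\hat m+\beta\nu\sum_ia_i\|\ge\beta\nu\sqrt{N/8}$ with conditional probability at least $3/16$. Combine this with \eqref{eq:linear} and strong convexity. With probability above $0.1$,
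\[
F(\hat\theta)-F^*\ge\tfrac14\|\hat m-m^*\|^2\ge c\beta^2\mu^2N\ge\frac{c\,dB}{n\ell^{11}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Tile the half space $\{x_1\ge1\}$ by cubes of side $\delta=(64n)^{-1/d}$. Keep those that meet the ball of radius $10\sqrt d$. In the interior of each, place a smooth bump with values in $[0,1]$. Take it equal to one on the concentric cube of side $(1-1/(100d))\delta$, with $k$th derivative at most $(Cd^2/\delta)^k$ for $k\le3$. A product of one dimensional bumps will do.

A union bound over the coordinates shows that the margins of the cubes have Gaussian probability at most $0.02$. So the bumps have total Gaussian mean at least $1/8$. Each has mean at most $\delta^d=1/(64n)$. We can therefore form $2n$ sums $\chi_1,\dots,\chi_{2n}$ of bumps, with disjoint supports and $1/(64n)\le\e\chi_i(z)\le1/(32n)$. Let
\[
f(x)=\tfrac12\|x\|^2+u(x),\qquad u=\gamma\delta^2\sum_i\epsilon_i\chi_i,
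\]
with independent uniform signs $\epsilon_i$ and $\gamma=d^{-C}$ small. Then $\|\nabla^2u\|\le C\gamma d^4\le1/3$, and the third derivative is at most $C\gamma d^6/\delta\le n$. Assumption~\ref{ass} holds with $\kappa(f)\le2$.

Put $v_i=\gamma\delta^2\e z\chi_i(z)$. Its first coordinate is at least $\gamma\delta^2/(64n)$. The gradient $\nabla F(\theta^\circ)$ consists of $\e zu(z)=\sum_i\epsilon_iv_i$ and the lower triangle of $\e(zz\tran-I)u(z)$. Its mean squared norm is at most $Cd^2\gamma^2\delta^4/n$. By strong convexity, $\|\theta^*-\theta^\circ\|\le Cd\gamma\delta^2/\sqrt n$ with probability $0.99$. On that event, stationarity in $m$ gives
\[
m^*=-\e\nabla u(m^*+W^*z)=-\sum_i\epsilon_iv_i+O\bigl(\gamma d^5\cdot\gamma\delta^2/\sqrt n\bigr).
\]

Each query reveals at most one sign, so at least $n$ signs remain independent and uniform at the end. Apply \eqref{eq:pz}, and take $\gamma d^5$ small enough. With probability at least $3/16-0.01$ we get $\|\hat m-m^*\|\ge c\gamma\delta^2/\sqrt n$. Strong convexity then gives $F(\hat\theta)-F^*\ge d^{-C}n^{-1-4/d}$.
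\end{proof}

\end{document}
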